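# Error Bounds and Reformulations for Mathematical Programs with Equilibrium Constraints: A Sharp Threshold at Two Biactive Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the weak Constraint Qualifications (CQs) for Mathematical Programs with Equilibrium Constraints (MPECs) cover every feasible set with a local error bound, once the constraints may be rewritten. For continuously differentiable data, the answer depends on the number of biactive complementarity pairs. If there is at most one, the error bound property yields a locally equivalent MPEC, with additional variables and constraints, that satisfies the condition MPEC-CRSC of Ramos. For two pairs this is false. We give an explicit quadratic system with the error bound property whose feasible set has no reformulation as an MPEC satisfying MPEC-CRSC, directional quasi-normality, or error bounds on all branches. Here a reformulation may use any finite number of variables and continuously differentiable constraints, provided that feasible points lift with at most linear growth at the reference point. The obstruction is a threefold covering, which we detect with the Brouwer degree.

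## 1 Introduction

Complementarity constraints violate the classical CQs of nonlinear programming, so the theory of MPECs relies on conditions designed for them. Much of this work aims at the error bound property, which gives exact penalization and the M-stationarity of local minimizers. One line of conditions is based on constant rank and positive linear dependence, see [1, 2, 3, 4]. In this line, Ramos [5] introduced the MPEC version of the Constant Rank of the Subspace Component condition (MPEC-CRSC) and a stronger condition, MPEC-RNNAMCQ. He derived the error bound property from the latter, and from the former under strict complementarity. Xu and Ye [6] later obtained it from a piecewise condition, imposed on every branch. A second line is based on pseudo- and quasi-normality [7, 8]. It leads to the directional quasi-normality of Bai, Ye and Zhang [9] and of Benko, Červinka and Hoheisel [10].

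All these conditions depend on the functions chosen to describe the feasible set. An example that has an error bound and violates one of them may thus be only a badly written system. To see how much room for improvement is left, one should ask whether some *feasible set* is missed under every description.

In this paper we answer that question for local reformulations with continuously differentiable data (see Definition 2.3).

- Suppose that the error bound property holds and at most one pair is biactive. Then the feasible set has an exact reformulation that satisfies MPEC-CRSC, and even MPEC-CPLD. The same holds for any number of pairs if every branch has an error bound (Theorem 3.1). In particular, under strict complementarity, no weakening of the CQ in Theorem 5.3 of [5] reaches a feasible set that MPEC-CRSC cannot describe after reformulation.
- There is a system of five quadratic equations, eight sign constraints and two linear complementarity constraints that has the error bound property and has no reformulation satisfying MPEC-CRSC, directional quasi-normality or branchwise error bounds (Corollary 4.5).

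The closest earlier results that we know of go from one CQ to another. Lu [11] showed that a nonlinear program with the constant rank CQ can be rewritten to satisfy the Mangasarian-Fromovitz CQ, and the analogous reduction for CRSC rests on [1]. Gfrerer and Ye [12] showed that the validity of CQs can differ between equivalent formulations of an MPEC. Levin, Kileel and Boumal [13] used tangent cones to obstruct good parametrizations by smooth manifolds. Our obstruction is closer in spirit to the theorem of Dontchev and Rockafellar [14], by which the Aubin property forces local uniqueness for canonically perturbed variational inequalities over polyhedra. We are not aware of an earlier example that separates the error bound property from the above MPEC-CQs under all reformulations.

The plan is the following. Section 2 fixes the definitions and proves two reduction lemmas. Section 3 constructs the reformulations, and Section 4 presents the example and the degree argument. Section 5 combines them into the threshold theorem, and Section 6 concludes. The longest estimate is deferred to the appendix.

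## 2 Preliminaries and basic assumptions

We write $\mathbb B(x,\delta)$ for a closed ball, $a_+$ for the componentwise positive part of $a$, $\operatorname{supp}(a)$ for its support, and $\nabla F$ for the Jacobian of $F$. The tangent cone $T_X(0)$ consists of the limits of $x^k/\tau_k$ with $x^k\in X$ and $\tau_k\downarrow0$. The norm is Euclidean, except in Section 3 and the appendix, where it is the maximum norm.

We consider systems
$$g(x)\le0,\qquad h(x)=0,\qquad 0\le H(x)\perp G(x)\ge0, \tag{1}$$
with $C^1$ data defined near a feasible point, which we take to be the origin. The feasible set is $\Omega$. The pair $(H_i,G_i)$ is *biactive* if both functions vanish at $0$.

We discard the inactive inequalities and replace each pair that is not biactive by the equation for its vanishing member. This changes neither $\Omega$ near $0$ nor any property considered below. The system then reads
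$$F(x)\in\Lambda:=\mathbb R^p_-\times\{0\}^q\times\mathcal C^m,\qquad F(0)=0, \tag{2}$$
where $\mathcal C:=\{c\in\mathbb R^2_-:c_1c_2=0\}$, the map $F$ lists $g$, $h$ and the pairs $(-H_i,-G_i)$, and $m$ is the number of biactive pairs.

Limiting normal cones to $\Lambda$ are computed factor by factor. We have
$$N_{\mathcal C}(0)=\{(u,v):uv=0\ \text{ or }\ u>0,\ v>0\}.$$
At any other point of $\mathcal C$, the multiplier of the negative coordinate is zero and the other one is free (see [5], Section 2). An *abnormal multiplier* is a nonzero $\gamma\in N_\Lambda(0)$ with $\nabla F(0)^\top\gamma=0$.

**Definition 2.1.** The *error bound property* holds if there is $\kappa>0$ such that $\operatorname{dist}(x,\Omega)\le\kappa\operatorname{dist}(F(x),\Lambda)$ for all $x$ near $0$. A *branch* is one of the $2^m$ systems obtained by replacing each pair either by $H_i=0$, $G_i\ge0$ or by $H_i\ge0$, $G_i=0$.

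Let $A_-$ be the set of inequalities $j$ such that $-\nabla g_j(0)\in\operatorname{cone}\{\nabla g_i(0)\}+\operatorname{span}\{\nabla h_i(0)\}$. Let $\mathcal S$ consist of $A_-$ and the equalities, regarded as indices of $F$. Choose $\mathcal B\subset\mathcal S$ so that $\{\nabla F_i(0)\}_{i\in\mathcal B}$ is a basis of $\operatorname{span}\{\nabla F_i(0)\}_{i\in\mathcal S}$.

**Definition 2.2.** At the origin, the system (2) satisfies:

a) *MPEC-CPLD* (constant positive linear dependence), if for every abnormal multiplier $\gamma$ the gradients $\nabla F_i(x)$, $i\in\operatorname{supp}(\gamma)$, are linearly dependent for all $x$ near $0$.

b) *MPEC-CRSC* [5], if the following two conditions hold.

- (H1) The family $\{\nabla F_i(x)\}_{i\in\mathcal S}$ has constant rank near $0$.
- (H2) Let $\gamma\ne0$ satisfy $\nabla F(0)^\top\gamma=0$, vanish on $\mathcal S\setminus\mathcal B$, and obey the sign conditions of $N_\Lambda(0)$ outside $\mathcal S$. Then the gradients $\nabla F_i(x)$, $i\in\mathcal B\cup\operatorname{supp}(\gamma)$, are linearly dependent for all $x$ near $0$.

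c) *Quasi-normality*, if there are no abnormal multiplier $\gamma$ and sequence $x^k\to0$ with
$$\gamma_iF_i(x^k)>0\qquad\text{for all } i\in\operatorname{supp}(\gamma)\text{ and all }k. \tag{3}$$

d) *Directional quasi-normality*, if for every $d\neq0$ with $\nabla F(0)d\in\Lambda$ there are no abnormal multiplier $\gamma\in N_\Lambda(\nabla F(0)d)$ and sequences $\tau_k\downarrow0$, $x^k/\tau_k\to d$ that satisfy (3).

*Remark 1.* The definition in [9, 10] has $F_i(x^k)-z_i^k$ in (3), for suitable points $z^k\in\Lambda$. The choice $z^k=\tau_k\nabla F(0)d$ shows that it implies d), since limiting normals are admissible there by Corollary 2.5 of [10] and the comment after it. Thus our negative results apply to the published condition. They also apply to MPEC-RCPLD and MPEC-RNNAMCQ, which imply MPEC-CRSC [5].

We now specify what it means to rewrite a feasible set.

**Definition 2.3.** Let $0\in X\subset\mathbb R^n$. A *reformulation* of $X$ consists of a system of the form (1), with feasible set $\Omega'\subset\mathbb R^N$ containing $0$, and a $C^1$ map $\psi$ from a neighborhood of $0\in\mathbb R^N$ to $\mathbb R^n$ with $\psi(0)=0$, such that:

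- (R1) $\psi(y)\in X$ for every $y\in\Omega'$ near $0$.
- (R2) For some $K>0$, every $x\in X$ near $0$ equals $\psi(y)$ for some $y\in\Omega'$ with $\|y\|\le K\|x\|$.

The reformulation is *exact* if $\psi$ is a bijection, with Lipschitz inverse, between neighborhoods of $0$ in $\Omega'$ and in $X$. It *satisfies* a CQ if the new system does so at $0$.

The definition allows new constraint functions, changes of coordinates, and auxiliary variables that need not be unique. In every case, $0$ is a local minimizer of $f$ on $X$ if and only if it is one of $f\circ\psi$ on $\Omega'$. Reformulations can be composed, and so can exact ones. Passing to subsequences in (R2) gives
$$T_X(0)\subset\nabla\psi(0)\,T_{\Omega'}(0). \tag{4}$$

The next two lemmas adapt known arguments for nonlinear programs, from [15] and [1, 11] respectively. We include the proofs for completeness.

**Lemma 2.1.** *MPEC-CPLD implies quasi-normality, and hence directional quasi-normality.*

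*Proof.* Suppose that (3) holds for a sequence $x^k\to0$. Choose an abnormal multiplier $\gamma$ for this sequence with minimal support $I$. The cone $N_\Lambda(0)$ is preserved when entries are multiplied by nonnegative numbers. If a proper subfamily of $\{\nabla F_i(0)\}_{i\in I}$ were dependent, we could add a multiple of that dependence to $\gamma$ and cancel an entry without reversing any sign. So all proper subfamilies are independent. By MPEC-CPLD, the family has rank $|I|-1$ near $0$.

Fix $i\in I$. The constant rank theorem gives $\gamma_iF_i=\Theta\big((\gamma_jF_j)_{j\in I\setminus\{i\}}\big)$ near $0$, where $\Theta$ is $C^1$, $\Theta(0)=0$, and all partial derivatives of $\Theta$ at $0$ equal $-1$. (If $|I|=1$, then $F_i$ vanishes near $0$.) Hence the functions $\gamma_jF_j$, $j\in I$, are never all positive near $0$, contrary to (3). □

**Lemma 2.2.** *If MPEC-CRSC holds, then $\Omega$ has an exact reformulation without equality constraints that satisfies MPEC-CPLD. If $m=0$, it consists of inequalities and has no abnormal multiplier.*

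*Proof.* Near $0$, the set $\mathcal M:=\{x:F_{\mathcal B}(x)=0\}$ is a $C^1$ manifold. By (H1), each $F_i$ with $i\in\mathcal S$ is a $C^1$ function of $F_{\mathcal B}$, so it vanishes on $\mathcal M$.

For each $j\in A_-$ there is a linear relation among the $\nabla g_i(0)$ and $\nabla h_i(0)$ whose coefficients are nonnegative on the inequalities and positive at $j$. Every inequality that occurs in it belongs to $A_-$. Adding these relations, we get
$$\sum_{i\in\mathcal S}\mu_i\nabla F_i(0)=0,\qquad \mu_j>0\quad(j\in A_-). \tag{5}$$
Therefore $\sum_{\mathcal S}\mu_iF_i=o(\|F_{\mathcal B}\|)$. On $\Omega$, the absolute value of this sum is at least a positive multiple of $\|F_{\mathcal B}\|$. Thus $\Omega\subset\mathcal M$ near $0$.

Let $\psi$ be a local parametrization of $\mathcal M$, and keep the constraints $F_i\circ\psi$ with $i\notin\mathcal S$. This is an exact reformulation. An abnormal multiplier $\gamma$ for it extends, by entries on $\mathcal B$, to a vector as in (H2). The gradients indexed by $\mathcal B$ form a basis of the normal space of $\mathcal M$. Hence (H2) shows that the $\nabla(F_i\circ\psi)$, $i\in\operatorname{supp}(\gamma)$, are dependent near $0$.

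If $m=0$, adding a large multiple of (5) to the extended vector would give $\operatorname{supp}(\gamma)\subset A_-$. So no such $\gamma$ exists. □

## 3 Reformulations that satisfy MPEC-CRSC

This section is devoted to the following result.

**Theorem 3.1.** *Assume that one of the following holds for (2):*

*(a) every branch has the error bound property;*

*(b) the error bound property holds and $m\le1$.*

*Then $\Omega$ has an exact reformulation that satisfies both MPEC-CPLD and MPEC-CRSC.*

By an *expression* we mean a function built from linear forms by finitely many linear combinations, minima and maxima. A *triangular family* with parameter $z$ is a family of sets
$$S(z)=\{x\in\mathbb R^n: x_i=T_i(x,z),\ i=1,\dots,n\},\qquad T_i(x,z):=\max\{\alpha_i,\min\{\beta_i,x_i\}\}, \tag{6}$$
where $\alpha_i,\beta_i$ are expressions in $(z,x_1,\dots,x_{i-1})$. We also allow $\alpha_i=-\infty$ and $\beta_i=+\infty$, in which case the corresponding operation is omitted.

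The equation $x_i=T_i$ means $x_i\in[\alpha_i,\beta_i]$ if $\alpha_i\le\beta_i$, and $x_i=\alpha_i$ otherwise. Unlike a pair of inequalities, it can always be solved.

**Lemma 3.2.** *For every matrix $A$ there are a triangular family $S_A(b)$ and a constant $L>0$ such that:*

*(i) $S_A(b)=\{x:Ax\le b\}$ whenever the latter set is nonempty;*

*(ii) $\|(Ax-b)_+\|\le L\|(Ay-b)_+\|$ for all $b$, all $x\in S_A(b)$ and all $y\in\mathbb R^n$.*

*Proof.* We use Fourier-Motzkin elimination. Let $K_i$ be the projection of $\{(b,x):Ax\le b\}$ onto the coordinates $(b,x_1,\dots,x_i)$. It is a polyhedral cone. Its inequalities that involve $x_i$ can be written as $\alpha_i\le x_i\le\beta_i$, and we use these bounds in (6). The fiber of $K_i$ over any point of $K_{i-1}$ is the nonempty interval with endpoints $\alpha_i,\beta_i$. Induction on $i$ gives (i).

For (ii), put $b':=b+(Ay-b)_+$ and define successively
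$$x_i':=\max\{\alpha_i(b',x'_1,\dots,x'_{i-1}),\ \min\{\beta_i(b',x'_1,\dots,x'_{i-1}),\ x_i\}\}.$$
Then $x'\in S_A(b')$. Since $Ay\le b'$, part (i) gives $Ax'\le b'$. Expressions are Lipschitz, so by induction $\|x'-x\|\le L_0\|b'-b\|$, where $L_0$ depends only on $A$. Take $L:=1+L_0\|A\|$. □

The next lemma turns a finite union of such families into one MPEC.

**Lemma 3.3.** *Let $S^1,\dots,S^k$ be triangular families, and let $r$ be a $C^1$ map with $r(0)=0$ and $\nabla r(0)=0$. Then*
$$X:=\{x:x\in S^1(r(x))\cup\dots\cup S^k(r(x))\}$$
*has an exact reformulation that satisfies MPEC-CPLD and MPEC-CRSC.*

*Proof.* A point $x$ belongs to $X$ if and only if the expression
$$\min_{j}\ \max_{i}\ \max\{x_i-T_i^j(x,z),\ T_i^j(x,z)-x_i\} \tag{7}$$
is nonpositive at $z=r(x)$. We evaluate (7) in three stages. First we compute each bound $\alpha_i^j,\beta_i^j$ from its own arguments. Next we compute each $T^j_i$ *once*, to be used in both of its occurrences. Finally we compute the outer maxima and minima.

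Since $\max\{a,b\}=-\min\{-a,-b\}$, this evaluation is a list of steps $w_\nu:=\min\{a_\nu,b_\nu\}$, where $a_\nu,b_\nu$ are linear forms in $(x,z,w_1,\dots,w_{\nu-1})$. The value $\ell$ of (7) is the last variable or its negative. Consider the system
$$z-r(x)=0,\qquad \ell\le0,\qquad 0\le a_\nu-w_\nu\perp b_\nu-w_\nu\ge0\quad\text{for all }\nu. \tag{8}$$
Its variables $z,w$ are Lipschitz functions of $x$ near $0$. With $\psi(x,z,w):=x$, it is an exact reformulation of $X$.

Let $(\lambda,\mu,u,v)$ be an abnormal multiplier of (8). As $\nabla r(0)=0$, we have the identity
$$\langle\lambda,z\rangle=-\mu\ell+\sum_\nu\big[u_\nu(a_\nu-w_\nu)+v_\nu(b_\nu-w_\nu)\big]\qquad\text{for all }(x,z,w). \tag{9}$$
We claim that $\lambda=0$. Modify the evaluation by setting
$$w_\nu:=\begin{cases}a_\nu&\text{if }v_\nu=0,\\ b_\nu&\text{if }v_\nu\ne0,\ u_\nu=0,\\ \min\{a_\nu,b_\nu\}&\text{if }u_\nu>0,\ v_\nu>0.\end{cases}$$
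Every bracket in (9) is then nonnegative. Each binary minimum or maximum has either been kept or been replaced by a fixed one of its arguments. In particular, the outer minimum in (7) has become a minimum over a fixed nonempty set of indices. Let $j$ be one of them.

The modified bounds $\alpha^j_i,\beta^j_i$ still depend only on $(z,x_1,\dots,x_{i-1})$. As a function of $x_i$, the modified $T_i^j$ is the projection onto a nonempty closed interval, possibly a point or unbounded. So it has a fixed point. Given any $z$, we may therefore choose $x_1,\dots,x_n$ in turn so that each $x_i$ equals the modified $T_i^j$.

All arguments of the outer maxima with index $j$ now vanish, and hence $\ell\le0$. By (9), $\langle\lambda,z\rangle\ge0$. Since $z$ is arbitrary, $\lambda=0$.

Thus every abnormal multiplier is supported on linear constraints, which gives MPEC-CPLD. The gradients of $\ell$ and of the components of $z-r(x)$ are linearly independent everywhere. Hence $A_-=\emptyset$, $\mathcal B=\mathcal S$, and (H1) holds. The vectors in (H2) are then the abnormal multipliers, so (H2) holds too. □

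*Proof of Theorem 3.1.* Put $r(x):=F(x)-\nabla F(0)x$. After splitting each equation into two inequalities, a branch has the form
$$\Omega_j=\{x:Ax\le a(x)\},$$
where $a(x)$ is a linear function of $r(x)$. For every $\varepsilon>0$, the map $a$ is $\varepsilon$-Lipschitz near $0$. By Lemma 3.3, it suffices to find for each branch a triangular family $S^j$ such that, near $0$,
$$\Omega_j\subset\{x:x\in S^j(r(x))\}\subset\Omega. \tag{10}$$

In case (a), take $S^j(r(x)):=S_A(a(x))$. The first inclusion follows from Lemma 3.2(i). For the second, let $x\in S_A(a(x))$ be close to $0$, and let $\bar x$ be a nearest point of $\Omega_j$. The error bound for the branch and Lemma 3.2(ii) give
$$\|x-\bar x\|\le\kappa\|(Ax-a(x))_+\|\le\kappa L\|(A\bar x-a(x))_+\|\le\kappa L\varepsilon\|x-\bar x\|.$$
Taking $\kappa L\varepsilon<1$, we get $x=\bar x\in\Omega$.

Case (b) with $m=0$ is contained in (a). For $m=1$ a branch may have no error bound, as happens for $0\le x_2\perp x_2-x_1^2\ge0$. That branch must then be continued inside the other one. The construction is given in the appendix. □

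The new complementarity constraints cannot be avoided, even when the original system has none.

**Example 3.1.** (Complementarity constraints can restore a CQ) Let $\Omega:=\{x\in\mathbb R^2:0\le x_2\le x_1^2\}$. The error bound property holds, since it suffices to correct $x_2$. So Theorem 3.1 applies. One triangular description is $x_2=\max\{0,\min\{z,x_2\}\}$ with $z=x_1^2$.

Suppose that $\Omega$ had an exact reformulation by equations and inequalities satisfying CRSC. By Lemma 2.2, we may assume that it consists of inequalities in $\mathbb R^N$ and has no abnormal multiplier. By Gordan's theorem, there are $d$ and $\rho>0$ such that $\mathbb B(\tau d,\tau\rho)$ is feasible for all small $\tau>0$. Exactness then forces $\nabla\psi(0)$ to be injective. It maps $\mathbb B(d,\rho)$ into the line $T_\Omega(0)$, so $N\le1$. This is impossible, because $\Omega$ has interior points arbitrarily close to $0$.

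## 4 A feasible set with two biactive pairs

### 4.1 The constraint system and its error bound

In the variables $x=(t_1,\dots,t_4,u,v,\xi_0,\dots,\xi_7)\in\mathbb R^{14}$, consider the constraints
$$u=t_1t_3-t_2^2,\qquad v=t_1t_4-t_2t_3, \tag{11}$$
$$\begin{aligned}u^2&=\xi_0-2\xi_1+\xi_2+\xi_6-2\xi_7,\\ uv&=\xi_1-\xi_2+\xi_3-\xi_5+\xi_6-\xi_7,\\ v^2&=\xi_2-2\xi_3+\xi_4-2\xi_5+\xi_6,\end{aligned} \tag{12}$$
$$\xi\ge0,\qquad \begin{aligned}0&\le\xi_7+\xi_0+\xi_1\perp\xi_3+\xi_4+\xi_5\ge0,\\ 0&\le\xi_1+\xi_2+\xi_3\perp\xi_5+\xi_6+\xi_7\ge0.\end{aligned} \tag{13}$$
Denote the feasible set by $\Omega_*$. For every $s\in\mathbb R$, it contains the line spanned by
$$\bar x(s):=(1,s,s^2,s^3,0,\dots,0).$$

Indices of $\xi$ are read modulo $8$. The constraints (13) say that $\xi$ lies in one of the four cones
$$\Delta_j:=\{\xi\ge0:\operatorname{supp}(\xi)\subset\{2j,2j+1,2j+2\}\}.$$
To interpret (12), define plane vectors $a_j$, $j\in\mathbb Z$, by
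$$a_0=(1,0),\quad a_1=(-1,1),\quad a_2=(0,-1),\quad a_3=(1,1),\quad a_{j+4}=-a_j.$$
The vector $a_j$ has polar angle $3\pi j/4$, and
$$a_{j-1}+a_{j+1}=-c_ja_j\qquad\text{with }c_j\in\{1,2\}. \tag{14}$$
Put $w:=(u,v)$. For $\xi$ supported on $\{2j,2j+1,2j+2\}$, the equations (12) become
$$ww^\top=\xi_{2j}\,a_ja_j^\top+\xi_{2j+1}\,(a_ja_{j+1}^\top+a_{j+1}a_j^\top)+\xi_{2j+2}\,a_{j+1}a_{j+1}^\top. \tag{15}$$
The three matrices on the right are linearly independent. If $w=\alpha a_j+\beta a_{j+1}$, the unique solution with this support has the entries $\alpha^2,\alpha\beta,\beta^2$. We denote it by $\xi^j(\alpha,\beta)$. It lies in $\Delta_j$ if and only if $\alpha\beta\ge0$.

**Proposition 4.1.** *The system (11)–(13) has the error bound property at every feasible point.*

*Proof.* Let $x$ range over a bounded set, and let $\epsilon$ be its total constraint violation. The constants in $O(\cdot)$ depend only on this set. Moving $w$ and $\xi$ by $O(\epsilon)$, we may assume that (11) holds, that $\xi\in\Delta_j$ for some $j$, and that (12) holds up to $O(\epsilon)$.

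Write $w=\alpha a_j+\beta a_{j+1}$. By (15), $\|\xi-\xi^j(\alpha,\beta)\|=O(\epsilon)$. If $\alpha\beta\ge0$, we are done.

Otherwise $\xi_{2j+1}\ge0$ gives $|\alpha\beta|=O(\epsilon)$. Suppose that $|\beta|\le|\alpha|$. Since (12) is even in $w$, we may assume that $\alpha>0>\beta$. By (14),
$$w=|\beta|\,a_{j-1}+(\alpha+c_j|\beta|)\,a_j.$$
So $\xi^{j-1}(|\beta|,\alpha+c_j|\beta|)$ satisfies (12) and (13). It differs from $\xi^j(\alpha,\beta)$ by $O(|\alpha\beta|+\beta^2)=O(\epsilon)$. If $|\alpha|\le|\beta|$, the same argument applies with $\Delta_{j+1}$ in place of $\Delta_{j-1}$. □

We now identify $w$ with $u+\mathrm iv\in\mathbb C$, so that (11) reads $w=\omega(t)$, where
$$\omega(t):=(t_1t_3-t_2^2)+\mathrm i\,(t_1t_4-t_2t_3).$$
The four sectors between $a_0,\dots,a_4$ have total angle $3\pi$, so they cover the lines through the origin three times. The next lemma expresses this fact.

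**Lemma 4.2.** *There is a continuous function $\chi:\{x\in\Omega_*:\omega(t)\ne0\}\to\mathbb C$ such that $\chi(x)^3=\omega(t)/|\omega(t)|$.*

*Proof.* For $3\pi j/4\le\varphi\le3\pi(j+1)/4$, write $e^{\mathrm i\varphi}=\alpha a_j+\beta a_{j+1}$ with $\alpha,\beta\ge0$, and set $\Gamma(\varphi):=\xi^j(\alpha,\beta)$. This defines a continuous $3\pi$-periodic curve. The support and entries of $\Gamma(\varphi)$ determine $\varphi$ modulo $3\pi$. Hence $\Gamma$ is a homeomorphism from the circle $\mathbb R/3\pi\mathbb Z$ onto its image.

By (15), a feasible point with $w\ne0$ satisfies $\xi=|w|^2\Gamma(\varphi)$ for some $\varphi$ with $e^{\mathrm i\varphi}=\pm w/|w|$. The class of $\varphi$ modulo $3\pi$ depends continuously on $x$. Thus $\chi(x):=e^{-2\mathrm i\varphi/3}\,w/|w|$ is well defined and continuous, and its cube is $w/|w|$. □

### 4.2 The obstruction

The difference between a point and its projection onto $\mathcal C$ is discontinuous, so it cannot be used in a degree argument. We first construct a continuous substitute with values in the limiting normal cone.

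**Lemma 4.3.** *For every cone $\Lambda$ of the form (2) there is a continuous map $R$ of the ambient space into itself such that:*

*(i) $R(z)=0$ if and only if $z\in\Lambda$;*

*(ii) $R(z)\in N_\Lambda(0)$;*

*(iii) $R_i(z)z_i>0$ whenever $R_i(z)\ne0$.*

*Proof.* We define $R$ factor by factor. For $\mathbb R_-$ take $z_+$, and for $\{0\}$ take $z$. For $\mathcal C$ take
$$R(c_1,c_2):=\begin{cases}(0,\ \max\{c_1,c_2\})&\text{if }c_1\le0,\\ (c_1,\ (c_2)_+)&\text{if }c_1\ge0.\end{cases}$$
The two formulas agree when $c_1=0$, and they vanish exactly on $\mathcal C$. Their values lie in $(\{0\}\times\mathbb R)\cup\mathbb R^2_+\subset N_{\mathcal C}(0)$. Each nonzero entry has the sign of the corresponding $c_i$. □

We come to the main theorem. It uses only (R1).

**Theorem 4.4.** *Let $\Omega'\subset\mathbb R^N$ be the feasible set of a system $F(y)\in\Lambda$ of the form (2) that is directionally quasi-normal at $0$. Let $\psi$ be a $C^1$ map with $\psi(0)=0$ and $\psi(y)\in\Omega_*$ for all $y\in\Omega'$ near $0$. Then $\nabla\psi(0)T_{\Omega'}(0)$ contains $\bar x(s)$ for only finitely many $s$.*

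*Proof.* Suppose the contrary. Let $t(y)$ denote the first four components of $\psi(y)$, and put $J:=\nabla t(0)$.

*Step 1: choice of a direction.* For a set $Z$ of components of $F$, put $E_Z:=\ker\nabla F_Z(0)$. There are finitely many subspaces $J(E_Z)$. A proper subspace of $\mathbb R^4$ contains at most three of the vectors $(1,s,s^2,s^3)$. So we can choose $s$ and $d\in T_{\Omega'}(0)$ such that
$$Jd=(1,s,s^2,s^3)$$
lies in no proper subspace of the form $J(E_Z)$. Note that $d\neq0$ and $\nabla F(0)d\in\Lambda$.

From now on, $Z$ is the set of indices at which $\nabla F(0)d$ vanishes. Since $d\in E_Z$, we have
$$J(E_Z)=\mathbb R^4. \tag{16}$$

*Step 2: a vector field that detects feasibility.* For small $\rho>0$ and all small $\tau>0$, the components of $F$ outside $Z$ are negative on $\mathbb B(\tau d,\tau\rho)$. On this ball, $y\in\Omega'$ is therefore equivalent to $F_Z(y)\in\Lambda_Z$, where $\Lambda_Z$ has the following factors:

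- $\mathbb R_-$ for each inequality in $Z$;
- $\mathcal C$ for each pair contained in $Z$;
- $\{0\}$ for every other index in $Z$.

Extension by zeros identifies $N_{\Lambda_Z}(0)$ with $N_\Lambda(\nabla F(0)d)\subset N_\Lambda(0)$. Let $R$ be the map of Lemma 4.3 for $\Lambda_Z$, and define the continuous maps
$$\gamma(y):=R(F_Z(y)),\qquad V(y):=\nabla F_Z(y)^\top\gamma(y).$$
After decreasing $\rho$, there is $c>0$ such that, for all small $\tau>0$,
$$\|V(y)\|\ge c\|\gamma(y)\|\qquad\text{on }\mathbb B(\tau d,\tau\rho). \tag{17}$$
Otherwise there would be $\tau_k\downarrow0$ and $y^k$ with $y^k/\tau_k\to d$ and $\|V(y^k)\|<\|\gamma(y^k)\|/k$. A limit point of $\gamma(y^k)/\|\gamma(y^k)\|$ would be an abnormal multiplier in $N_\Lambda(\nabla F(0)d)$. By Lemma 4.3(iii) it would satisfy (3) along a subsequence, contradicting directional quasi-normality.

In particular, every zero of $V$ in the ball is feasible.

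*Step 3: a loop of balls.* By (16), there are $d_1,d_2\in E_Z$ with $Jd_1=(0,0,1,s)$ and $Jd_2=(0,0,0,1)$. Put
$$d(\theta):=d+\eta\,(\cos\theta\,d_1+\sin\theta\,d_2)\in E_Z,$$
with $\eta>0$ so small that $\|d(\theta)-d\|\le\rho/2$ for all $\theta$. Direct substitution gives $\omega(Jd(\theta))=\eta e^{\mathrm i\theta}$.

Choose $0<\delta\le\rho/2$ such that $\operatorname{Re}\big(e^{-\mathrm i\theta}\omega(Jy)\big)\ge\eta/2$ whenever $\|y-d(\theta)\|\le\delta$. Let
$$D_\theta:=\mathbb B(\tau d(\theta),\tau\delta)\subset\mathbb B(\tau d,\tau\rho).$$
We have $\omega(t(y))=\omega(Jy)+o(\|y\|^2)$ and $\nabla F_Z(0)d(\theta)=0$, and $F$ is $C^1$ with $F(0)=0$. So we can fix $\tau>0$ small enough that Step 2 applies, that $\psi(\Omega'\cap D_\theta)\subset\Omega_*$, and that for all $\theta$ and all $y\in D_\theta$,
$$\operatorname{Re}\big(e^{-\mathrm i\theta}\omega(t(y))\big)>0, \tag{18}$$
$$\|F_Z(y)-\nabla F_Z(y)(y-\tau d(\theta))\|<c\tau\delta. \tag{19}$$

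*Step 4: the total degree is one.* For $\sigma\ge0$, define
$$W_{\sigma,\theta}(y):=y-\tau d(\theta)+\sigma V(y).$$
This map has no zero on $\partial D_\theta$. Indeed, at such a zero $V(y)$ would be a negative multiple of $y-\tau d(\theta)$. Then $\gamma(y)\neq0$, and (17) would give
$$\langle V(y),y-\tau d(\theta)\rangle=-\tau\delta\|V(y)\|\le-c\tau\delta\|\gamma(y)\|.$$
On the other hand, (19) and Lemma 4.3(iii) give
$$\langle V(y),y-\tau d(\theta)\rangle>\langle\gamma(y),F_Z(y)\rangle-c\tau\delta\|\gamma(y)\|\ge-c\tau\delta\|\gamma(y)\|,$$
a contradiction. By homotopy to $\sigma=0$, the Brouwer degree satisfies
$$\deg(W_{\sigma,\theta},\operatorname{int}D_\theta,0)=1\qquad\text{for all }\sigma\ge0\text{ and all }\theta. \tag{20}$$

*Step 5: the total degree is divisible by three.* By (18), the function $\chi\circ\psi$ is defined and continuous on the compact set $\Omega'\cap\bigcup_\theta D_\theta$. By Tietze's theorem, it extends to a continuous function $\zeta:\mathbb R^N\to\mathbb C$. Consider the compact set
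$$\Sigma:=\{(\theta,y)\in(\mathbb R/2\pi\mathbb Z)\times\mathbb R^N:\ y\in D_\theta,\ e^{-\mathrm i\theta}\zeta(y)^3\in(-\infty,0]\}.$$
If $(\theta,y)\in\Sigma$, then $y$ is infeasible by (18) and Lemma 4.2, so $V(y)\neq0$. Fix $\sigma$ with $\sigma\|V(y)\|>\tau\delta$ on $\Sigma$. Then $W_{\sigma,\theta}(y)\ne0$ on $\Sigma$.

For $\theta\in\mathbb R$, let
$$O_\theta:=\{y\in\operatorname{int}D_\theta:\ \zeta(y)\ne0,\ |\arg(e^{-\mathrm i\theta/3}\zeta(y))|<\pi/3\}.$$
The set $\{(\theta,y):0\le\theta\le4\pi,\ y\in O_\theta\}$ is bounded and relatively open in $[0,4\pi]\times\mathbb R^N$. At each point of its relative boundary, either $y\in\partial D_\theta$ or $(\theta,y)\in\Sigma$. So $W_{\sigma,\theta}(y)\neq0$ there. By homotopy invariance of the degree with varying domain [16], the integer
$$\nu:=\deg(W_{\sigma,\theta},O_\theta,0)$$
does not depend on $\theta\in[0,4\pi]$.

Both $D_\theta$ and $W_{\sigma,\theta}$ are $2\pi$-periodic in $\theta$. The sets $O_0$, $O_{2\pi}$ and $O_{4\pi}$ are disjoint. Their union consists of the points $y\in\operatorname{int}D_0$ with $(0,y)\notin\Sigma$, so it contains every zero of $W_{\sigma,0}$ in $D_0$. Additivity of the degree and (20) give $1=3\nu$, which is impossible. □

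**Corollary 4.5.** *No reformulation of $\Omega_*$ has any of the following properties at the origin:*

*1. directional quasi-normality;*

*2. MPEC-CRSC;*

*3. the error bound property for every branch;*

*4. the error bound property together with at most one biactive pair.*

*Moreover, $\Omega_*$ is not, near $0$, a finite union of sets that have such reformulations.*

*Proof.* By Lemma 2.2 and Theorem 3.1, a system with property 2, 3 or 4 has an exact reformulation that satisfies MPEC-CPLD. Composing reformulations and using Lemma 2.1, we need only consider property 1.

Let $X\subset\Omega_*$ have a directionally quasi-normal reformulation. By (4) and Theorem 4.4, $T_X(0)$ contains only finitely many of the vectors $\bar x(s)$. The tangent cone of a finite union is the union of the tangent cones. Since $T_{\Omega_*}(0)$ contains every $\bar x(s)$, both assertions follow. □

*Remark 2.* Property 3 covers the piecewise RCPLD of [6] for systems of the form (1). It also covers every other condition that gives an error bound on each branch.

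## 5 Relationship between the error bound property and the MPEC-CQs

Let (C) be a condition on systems (1) that follows from MPEC-CPLD and implies MPEC-CRSC or directional quasi-normality. Examples are MPEC-CPLD, MPEC-RCPLD, MPEC-CRSC, quasi-normality and directional quasi-normality. All of them have the same threshold.

**Theorem 5.1.** *For an integer $k\ge0$, the following assertions are equivalent.*

*1. For every $C^1$ system (1) with the error bound property and at most $k$ biactive pairs, the feasible set has an exact reformulation that satisfies (C).*

*2. For every such system with polynomial data of degree at most two, the feasible set has a reformulation that satisfies (C).*

*3. $k\le1$.*

*Proof.* Assertion 1 clearly implies assertion 2. Assertion 2 implies assertion 3 by Proposition 4.1 and Corollary 4.5. Assertion 3 implies assertion 1 by Theorem 3.1. □

## 6 Conclusions

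Up to exact local reformulation, MPEC-CRSC covers every $C^1$ system that has an error bound and at most one biactive pair. This is an existence statement: the new system depends on the reference point and may be very large.

With two biactive pairs, there is a quadratic system with an error bound whose feasible set is out of reach of MPEC-CRSC, directional quasi-normality and branchwise error bounds. This holds for reformulations of any size within the format (1) and Definition 2.3. A sufficient condition for the error bound property that covers this set must allow the kind of covering described in Lemma 4.2, which each of these conditions excludes.

## Appendix

**Proof of Theorem 3.1(b) for $m=1$.** Write the two branches as
$$\Omega_1=\{x:Ax\le a(x)\},\qquad\Omega_2=\{x:Bx\le b(x)\},$$
where $a(x)$ and $b(x)$ are linear functions of $r(x)$. Scale the inequalities so that $\|A\|,\|B\|\le1$. The error bound property gives $\kappa>0$ such that, for $y$ near $0$,
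$$\operatorname{dist}(y,\Omega)\le\kappa\min\{\|(Ay-a(y))_+\|,\ \|(By-b(y))_+\|\}. \tag{21}$$
By symmetry, it suffices to prove (10) for $\Omega_1$.

We use Hoffman's theorem [17]: for each matrix $D$ there is $\eta>0$ such that $\operatorname{dist}(y,\{x:Dx\le c\})\le\eta\|(Dy-c)_+\|$ for all $y$ and all $c$ for which the polyhedron is nonempty. Fix one constant $\eta$ that works for $A$, for $B$, and for $A$ with any one row $-B_j$ appended. Set
$$K:=2\kappa+1,\qquad K':=1+\eta(K+1).$$

For right-hand sides $a,b$, and with $\mathbf 1$ the vector of ones, define
$$e:=\min_y\|(Ay-a)_+\|,\qquad P:=\{y:Ay\le a+e\mathbf 1\},\qquad v_j:=\sup_{y\in P}(B_jy-b_j).$$
The polyhedron $P$ is nonempty. By linear programming duality, $e$ is a maximum of finitely many linear forms in $a$. Likewise, $v_j$ is either $+\infty$ for all $(a,b)$, or a minimum of finitely many linear forms in $(a,b,e)$. Consider the linear system
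$$Ay\le a+K'e\mathbf 1,\qquad B_jy\le b_j+(v_j-Ke)_+\quad\text{for all }j\text{ with }v_j<\infty. \tag{22}$$
Its matrix is fixed, and its right-hand sides are expressions in $(a,b)$. Lemma 3.2 provides a triangular family $S(a,b)$ and a constant $L$ for it. We will show that
$$X_1:=\{x:x\in S(a(x),b(x))\}$$
lies between $\Omega_1$ and $\Omega$ near $0$.

Fix $x$, and evaluate $e$, $P$ and $v_j$ at $a:=a(x)$, $b:=b(x)$. If $e=0$, the solution set of (22) is $P=\{y:Ay\le a\}$. In this case, $x\in X_1$ if and only if $x\in\Omega_1$. Since $e=0$ for $x\in\Omega_1$, we get $\Omega_1\subset X_1$.

It remains to prove that $x\in\Omega$ when $x\in X_1$ is close to $0$ and $e>0$. Put
$$M_0:=\eta(K'+LK),\qquad M:=M_0+\eta(K+M_0),$$
and choose $\varepsilon>0$ with $\varepsilon(M+2\kappa)\le1/2$ and $\kappa L\varepsilon<1$. These constants do not depend on $x$.

We have $e\le\|a(x)\|$. So, for $x$ close enough to $0$, the ball $U:=\mathbb B(x,(M+2\kappa)e)$ lies in a neighborhood where (21) holds and $a(\cdot)$, $b(\cdot)$ are $\varepsilon$-Lipschitz. On $U$, these maps differ from $a$ and $b$ by at most $e/2$. The definition of $e$ then shows that $U\cap\Omega_1=\emptyset$.

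Every point of $P$ violates (22) by at most $Ke$. By Lemma 3.2(ii), $x$ violates it by at most $LKe$. Hoffman's theorem therefore gives $y^0\in P$ with $\|y^0-x\|\le M_0e$. We finish in three steps.

1. *If $y\in P$ and $\|y-x\|\le Me$, then $\operatorname{dist}(y,\Omega)\le2\kappa e$ and $B_jy<b_j+Ke$ for all $j$.*

   We have $\|(Ay-a(y))_+\|\le3e/2$. By (21), there is $\bar y\in\Omega$ with $\|\bar y-y\|\le2\kappa e$. This point lies in $U$, and hence in $\Omega_2$. Thus $B_jy-b_j\le2\kappa e+e/2<Ke$.

2. *If $B_jx>b_j$, then $v_j\le Ke$, so that (22) contains the inequality $B_jy\le b_j$.*

   Otherwise, the polyhedron $\{y\in P:B_jy\ge b_j+Ke\}$ is nonempty. The point $y^0$ violates its inequalities by at most $(K+M_0)e$. By Hoffman's theorem, the polyhedron contains a point within $\eta(K+M_0)e$ of $y^0$, and hence within $Me$ of $x$. This contradicts the first step.

3. *The point $x$ is feasible.*

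   Let $\bar x$ be a nearest point of $\Omega$ to $x$, and put $\delta:=\|x-\bar x\|$. The first step, applied to $y^0$, gives $\delta\le(M_0+2\kappa)e$. Thus $\bar x\in U\cap\Omega_2$ and $\|b(\bar x)-b\|\le\varepsilon\delta\le e/2$.

   The polyhedron $\{y:By\le b(\bar x)\}$ contains $\bar x$. By the first step, $y^0$ violates its inequalities by at most $(K+1)e$. So it contains a point $y^1$ with $\|y^1-y^0\|\le\eta(K+1)e$. This point satisfies
   $$Ay^1\le a+K'e\mathbf 1,\qquad By^1\le b+\varepsilon\delta\mathbf 1,$$
   and so it violates (22) by at most $\varepsilon\delta$. By Lemma 3.2(ii), $x$ violates (22) by at most $L\varepsilon\delta$. The second step now gives $\|(Bx-b(x))_+\|\le L\varepsilon\delta$. By (21), $\delta\le\kappa L\varepsilon\delta$, and hence $\delta=0$.

Therefore $\Omega_1\subset X_1\subset\Omega$ near $0$, which is (10). □
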